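# Figaro: Making Commitment Alignment Self-Enforcing on Acyclic Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Two agents are *aligned* on a commitment if they draw compatible conclusions about it from the messages each has seen. Existing techniques obtain alignment by having agents forward messages, even against their own interest. We determine when alignment can be obtained from self-interested agents. In our model, finitely many messages can be withheld but not forged, each commitment carries a penalty for violation, and the agents settle once, in synchronous rounds, after all deadlines. Our main result is that all commitment specifications on a given debtor–creditor network can be aligned in ex post equilibrium, without side payments, if and only if the network is a forest. On forests, our technique, Figaro, synthesizes a two-round protocol that needs no mediator. For two agents with one commitment, all deterministic protocols that achieve such an equilibrium reach the same verdict, and computing that verdict is PSPACE-complete.

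## 1 Introduction

A commitment records what one agent, the debtor, owes to another, the creditor [Singh, 1999]. For example, a shipper may commit to reimbursing a merchant for a late delivery. In a decentralized system, each party works out the state of a commitment from its own database of messages. *Alignment* requires that the creditor expect no more than the debtor recognizes [Chopra and Singh, 2009; 2015b].

Tosca [King et al., 2017] synthesizes protocols whose forwarding messages make an aligned state reachable. As its authors point out, whether that state is reached depends on autonomous agents choosing to forward. They may have good reason not to, since the message to be forwarded may be the one that proves the sender liable.

Figaro addresses this limitation. The question it answers is: *when is there an aligning protocol from which no agent can profitably deviate?* Forwarding everything aligns the agents but rewards concealment, and forwarding nothing leaves them misaligned. Selective forwarding is difficult for three reasons. With exceptions and nesting, whether a message helps or harms its holder depends on what others privately hold. There is no judge, so each party must be convinced by its own database. And each agent has only one database, so a message forwarded for one commitment changes its reading of the others.

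We study a single synchronous settlement over finitely many unforgeable messages, with a penalty for each violation and no side payments. A protocol is *self-enforcing* if following it is a best response to the others following it, whatever messages they hold. We make three contributions.

**One**, we characterize the networks on which self-enforcing alignment is always possible. If the commitments form a forest, Figaro achieves it in two rounds, whatever their conditions and penalties (Theorem 1). On every other network, and for all positive penalties, some choice of conditions makes it impossible (Theorem 2). Two commitments between the same pair count as a cycle. Net balances, by contrast, can be settled on every network if payments may be rerouted (Corollary 1).

**Two**, for two agents with one commitment and no helper, the designer has no choice about the outcome. Every deterministic self-enforcing aligning protocol reaches Figaro's verdict (Theorem 3). Computing that verdict is PSPACE-complete (Theorem 4).

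**Three**, for an individual specification with rational penalties on any network, we can decide whether a deterministic self-enforcing aligning protocol exists and, if so, synthesize one with three rounds (Theorem 5).

Figaro thus goes beyond Tosca in two respects. On forests, alignment becomes the result of equilibrium behavior, with no help from roles that are party to no commitment. And the synthesis comes with matching impossibility and uniqueness results.

## 2 Background

### 2.1 BSPL and Cupid

A BSPL protocol [Singh, 2011] declares which messages roles may send, given the information they have. Each role stores the messages it observes. Cupid [Chopra and Singh, 2015a] specifies a commitment by a debtor, a creditor, and three conditions *Cre*, *Det*, and *Dis*. Conditions are built from messages and the lifecycle events of other commitments using deadlines, conjunction ($\sqcap$), disjunction ($\sqcup$), and exception ($\ominus$).

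We use *message* and *commitment* for instances. We fix finitely many commitments and a finite set $\mathcal M$ of messages that could bear on them, and we consider the situation after all deadlines have passed. We retain Tosca's timing assumption, under which roles that know the same messages make the same inferences. Each condition is then a Boolean function of a *database* $D\subseteq\mathcal M$. As in Tosca's rules R8–R12, the lifecycle events are

$$
\begin{aligned}
\textit{created}&=\textit{Cre}, &\textit{discharged}&=(\textit{Cre}\vee\textit{Det})\wedge\textit{Dis},\\
\textit{detached}&=\textit{Cre}\wedge\textit{Det}, &\textit{expired}&=\textit{Cre}\wedge\neg\textit{Det},\\
\textit{violated}&=\textit{Cre}\wedge\textit{Det}\wedge\neg\textit{Dis}.
\end{aligned}
$$

Messages that every role always knows are left out of $\mathcal M$. Given one such message, *start*, any Boolean formula can be written in Cupid by pushing negations to the atoms and writing $\textit{start}\ominus m$ for $\neg m$.

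### 2.2 Alignment

We use Tosca's definition. A commitment is *aligned* if both of the following hold.

- Whenever the creditor infers created, detached, or violated, the debtor infers the same event.
- Whenever the debtor infers discharged or expired, the creditor infers the same event.

Equal databases are aligned. A commitment is also aligned whenever the debtor infers violated, because the debtor then infers all three events of the first kind and neither of the second.

### 2.3 Holdings

Each role $a$ in a finite set $\mathcal R$ has a publicly known set $\mathcal M_a\subseteq\mathcal M$ of messages that it might have observed. Its *holding* $X_a\subseteq\mathcal M_a$, its initial database, is private. A *profile* is a tuple $X=(X_a)_{a\in\mathcal R}$. We write $X(S)=\bigcup_{a\in S}X_a$, and $(H,X_{-a})$ for $X$ with $a$'s holding replaced by $H$.

We allow every profile. Holdings may overlap. A message may also have a single holder, because it has not been delivered or because its other endpoint takes no part in the settlement. As with signed messages, a role can forward only what is in its database.

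## 3 Technical Motivation

### 3.1 Forwarding Against One's Interest

In Listing 1, a merchant may have compensated its customer for delay (*payLate*) or for breakage (*payDamage*). The shipper may have told a subcontractor to take an emergency route (*reroute*). Rerouting excuses delay but makes the shipper answerable for breakage.

```
commitment Reimburse Shipper to Merchant
 create start
 detach (payLate except reroute) or (payDamage and reroute)
 discharge refund[, start + 10]
```
*Listing 1: A commitment in which one message cuts both ways.*

Suppose that no refund was made and the penalty is 1. Tosca has each sender forward its messages to the other party. If the merchant holds only *payDamage*, the shipper gains by concealing *reroute*. If the shipper conceals it and the merchant turns out to hold only *payLate*, they are misaligned.

### 3.2 Claims and Certificates

Table 1 shows the remedy. In one case, the shipper is excused from forwarding *reroute*. The shipper then infers violation and the merchant does not, which alignment permits. In the other seven cases, everything is forwarded.

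| Shipper holds | Merchant holds nothing | *payLate* | *payDamage* | both |
|---|---|---|---|---|
| nothing | 0 | 1 | 0 | 1 |
| *reroute* | 0 | 0 | **0** | 1 |

*Table 1: What the shipper pays under Figaro. Pooling all messages would change only the bold entry.*

Neither party now gains by appearing to hold less. To find out which case they are in, the parties first exchange unverified *claims*, which do not enter their databases. Exaggeration does not pay either. A merchant who falsely claims both messages will be asked to produce them.

### 3.3 Cycles of Commitments

Suppose that only the merchant knows of a *recall*. A recall makes the supplier owe the merchant 1, the insurer owe the supplier 1, and the merchant owe the insurer 2. Aligning the first commitment requires informing the supplier. Aligning the second then requires informing the insurer. The merchant loses 1 overall and would rather say nothing.

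### 3.4 Summary

Holding more must never hurt, and what an agent forwards must suffice to earn its outcome. In addition, one database must convince each agent of the outcomes of all its commitments. We now meet these requirements on every forest.

## 4 Synthesizing Protocols

### 4.1 Settlement Protocols

**Definition 1.** A *specification* consists of roles $\mathcal R$, sets $\mathcal M_a$, and finitely many commitments. Each commitment $e$ has a creditor, a different debtor, and a *stake* $F_e:2^{\mathcal M}\to\mathbb R$, the amount owed according to a database. In a *Cupid specification*, each $e$ is a Cupid commitment with a penalty $w_e>0$, and $F_e(D)$ is $w_e$ if $e$ is violated in $D$ and $0$ otherwise. The *network* is the undirected multigraph on $\mathcal R$ with one edge per commitment.

**Definition 2.** A *protocol* gives each role a deterministic program that starts from the role's holding and runs for a fixed number of synchronous rounds. In each round, a role may send any string to any role. It may attach any messages that were in its database at the start of the round. Attachments enter the recipient's database, and strings do not. At the end, each role records a number, its *verdict*, for each commitment to which it is a party.

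**Definition 3.** The creditor of $e$ *accepts* $v$ on $D$ if $F_e(D)\le v$. The debtor accepts $v$ on $D$ if $v\le F_e(D)$. Acceptance is *strict* if the inequality is strict.

A *plan* assigns to each profile $X$ databases $D_a(X)$ with $X_a\subseteq D_a(X)\subseteq X(\mathcal R)$, and verdicts $v_e(X)$ that each party to $e$ accepts on its own database.

A protocol is *sound* if, when all roles follow it, the parties to each commitment record the same verdict, and the final databases and verdicts form a plan. A sound protocol for a Cupid specification is *aligning* if these databases align every commitment in every profile.

Alignment already implies that some verdict is acceptable to both parties. Soundness says that they settle on such a verdict, and so it rules out side payments.

A creditor collects what its debtor concedes, and a debtor is pursued for what its creditor demands. We therefore measure payoffs by the counterparties' records.

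**Definition 4.** A role's *payoff* is the sum of the verdicts that its debtors record for their commitments to it, minus the sum of the verdicts that its creditors record for its commitments to them. A protocol is *self-enforcing* if in no profile can a role raise its payoff by running another program while the others follow the protocol.

This is ex post equilibrium. A deviating role may lie, equivocate, or withhold, and may know everyone's holdings. We write $u_a(X)$ for $a$'s payoff under a plan's verdicts.

### 4.2 Verdicts for Two Parties

Let $\Phi(Y,K)$ be a real function of a creditor's holding $Y$ and a debtor's holding $K$. Define its *retraction value* $\Phi^*$ by induction on $|Y|+|K|$:

$$
L(Y,K)=\max_{Y'\subsetneq Y}\Phi^*(Y',K),\qquad U(Y,K)=\min_{K'\subsetneq K}\Phi^*(Y,K'),
$$

$$
\Phi^*(Y,K)=\max\bigl\{L(Y,K),\ \min\{\Phi(Y,K),U(Y,K)\}\bigr\}. \tag{1}
$$

Here $\max\emptyset=-\infty$ and $\min\emptyset=+\infty$. The numbers $L$ and $U$ are what the two parties could secure by concealment. Every value of $\Phi^*$ is a value of $\Phi$. The construction works because these two demands never conflict.

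**Lemma 1.** $\Phi^*$ is the unique function $g$ with the following properties.

1. $g$ is nondecreasing in $Y$ and nonincreasing in $K$.
2. For all $Y,K$, some $Y'\subseteq Y$ satisfies $g(Y',K)=g(Y,K)\le\Phi(Y',K)$.
3. For all $Y,K$, some $K'\subseteq K$ satisfies $g(Y,K')=g(Y,K)\ge\Phi(Y,K')$.

*Proof.* We show by induction that $L\le\Phi^*\le U$ at every pair, which is property 1. For $Y'\subsetneq Y$ and $K'\subsetneq K$, the inductive hypothesis at $(Y',K)$ and at $(Y,K')$ gives

$$\Phi^*(Y',K)\le\Phi^*(Y',K')\le\Phi^*(Y,K').$$

Hence $L\le U$ at $(Y,K)$, and (1) selects the point of $[L,U]$ nearest to $\Phi$.

For property 2, take a minimal $Y'\subseteq Y$ with $\Phi^*(Y',K)=\Phi^*(Y,K)$. At $(Y',K)$ we have $L<\Phi^*$, so $\Phi^*\le\Phi$ there. Property 3 is symmetric.

Now let $g$ have the three properties, and define $L$ and $U$ from $g$. Property 1 gives $L\le g\le U$. In property 2, either $Y'=Y$ or $Y'\subsetneq Y$, so $g\le\max\{\Phi,L\}$. Likewise, $g\ge\min\{\Phi,U\}$. Thus $g=L$ if $\Phi<L$, $g=U$ if $\Phi>U$, and $g=\Phi$ otherwise. So $g$ satisfies (1). ∎

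### 4.3 Verdicts on a Tree

We treat each component of a forest separately, so assume that the network is a tree, and fix a root. Exchanging the parties of a commitment while negating its stake and verdict preserves acceptance and payoffs. We may therefore assume that each nonroot role $b$ is the creditor of its parent $p(b)$. We index that commitment by $b$.

Let $T_b$ be the set of roles in the subtree rooted at $b$. The roles that are not party to this commitment split into

$$I_b=T_b\setminus\{b\}\qquad\text{and}\qquad O_b=\mathcal R\setminus(T_b\cup\{p(b)\}).$$

Given a profile $X$, define, for $Y\subseteq\mathcal M_b$ and $K\subseteq\mathcal M_{p(b)}$,

$$
\Phi_b(Y,K)=\max_{Z\subseteq X(I_b)}\ \min_{Z'\subseteq X(O_b)}F_b(Y\cup K\cup Z\cup Z'),
\qquad v_b(X)=\Phi_b^*(X_b,X_{p(b)}). \tag{2}
$$

The function $\Phi_b$ does not depend on the holdings of $b$ and $p(b)$. By Lemma 1, the verdicts are therefore *monotone*: enlarging a party's holding never makes a verdict on one of its commitments worse for it.

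For a party $a$ to $e$, call $C\subseteq X_a$ a *certificate of $a$ for $e$* if $v_e(C,X_{-a})=v_e(X)$. By monotonicity, every set between a certificate and $X_a$ is a certificate.

### 4.4 Databases

We first show that any connected group of roles can share a database that justifies all of the group's external verdicts. Fix a profile $X$.

**Lemma 2.** For each nonempty connected $S\subseteq\mathcal R$, there is a database $D_S$ with $X(S)\subseteq D_S\subseteq X(\mathcal R)$ such that, for every commitment $e$ between some $a\in S$ and $b\notin S$:

1. $a$ accepts $v_e$ on $D_S$;
2. $X_b\cap D_S$ is a certificate of $b$ for $e$.

*Proof.* Let $t$ be the member of $S$ nearest the root. Let $N$ be the set of roles outside $S$ whose parent is in $S$. The subtrees $T_b$ for $b\in N$ are pairwise disjoint, disjoint from $S$, and contained in $I_t$. The commitments leaving $S$ are those indexed by $N$ and, unless $t$ is the root, by $t$.

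For $b\in N$, property 2 of Lemma 1 gives a certificate $Y_b\subseteq X_b$ with $\Phi_b(Y_b,X_{p(b)})\ge v_b$. Let $Z_b$ attain the maximum in (2) for this pair, and put $B_b=Y_b\cup Z_b\subseteq X(T_b)$. Then

$$F_b(B_b\cup X_{p(b)}\cup Z')\ge v_b\quad\text{for every }Z'\subseteq X(O_b). \tag{3}$$

Put $Z=X(S\setminus\{t\})\cup\bigcup_{b\in N}B_b$. If $t$ is the root, let $D_S=X_t\cup Z$.

Otherwise, property 3 of Lemma 1 gives a certificate $K\subseteq X_{p(t)}$ with $\Phi_t(X_t,K)\le v_t$. Since $Z\subseteq X(I_t)$, equation (2) yields some $Z^\circ\subseteq X(O_t)$ with $F_t(X_t\cup K\cup Z\cup Z^\circ)\le v_t$. Let $D_S=X_t\cup K\cup Z\cup Z^\circ$. Both claims then hold for the commitment indexed by $t$.

In either case, consider $b\in N$. Apart from $B_b$ and $X_{p(b)}$, each set in the union defining $D_S$ is drawn from the holdings of $S\setminus\{p(b)\}$, of another subtree $T_{b'}$ with $b'\in N$, or of roles outside $T_t$. All these roles lie in $O_b$. So (3) gives $F_b(D_S)\ge v_b$, which is claim 1. Claim 2 follows from $Y_b\subseteq D_S$. ∎

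Applying Lemma 2 to singletons gives a plan. That plan need not align the commitments, since parties who agree that nothing is owed may still disagree about creation or discharge. The next lemma removes this possibility.

**Lemma 3.** There are databases $D_a$ that form a plan with the verdicts (2) and satisfy the following for every commitment $e$ with creditor $c$ and debtor $d$:

1. either $D_c=D_d$ or $F_e(D_c)<F_e(D_d)$;
2. $X_c\cap D_d$ is a certificate of $c$ for $e$, and $X_d\cap D_c$ is a certificate of $d$ for $e$.

*Proof.* We assign databases in stages. While some role is unassigned, take a connected component $S$ of the unassigned roles. Call an edge $e$ within $S$ *tight* if $F_e(D_S)=v_e$. For every other edge within $S$, exactly one party accepts $v_e$ on $D_S$, and it does so strictly. Direct the edge toward that party.

Contracting the tight edges leaves an oriented tree, which has a vertex with no outgoing edge. Assign $D_S$ to all roles contracted into that vertex. Each stage assigns at least one role, so the process ends, with $X_a\subseteq D_a\subseteq X(\mathcal R)$ for all $a$.

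Consider a commitment $e$ between $a$ and $b$. Suppose they are assigned at the same stage. They are joined by a path of tight edges, which in a tree must be $e$ itself. So both accept $v_e$ on their common database. That database contains $X_a$ and $X_b$, and a whole holding is a certificate.

Otherwise, say $a$ is assigned first and receives $D_S$. At that stage $b\in S$, and $e$ is directed toward $a$. Thus $a$ accepts $v_e$ strictly, and $X_b\subseteq D_a$. Later, $b$ receives some $D_{S'}$ with $a\notin S'$. By Lemma 2, $b$ accepts $v_e$, and $X_a\cap D_b$ is a certificate. Both parties accept and one does so strictly, so $F_e(D_c)<F_e(D_d)$. ∎

We resolve all choices in these constructions by a fixed order, so that the plan is a function of the profile.

### 4.5 The Synthesized Protocol

**Definition 5.** In *Figaro's protocol*, each role $b$ acts as follows.

- **Round 1.** It sends every role a claim listing $X_b$, with no attachments. It forms a profile $\hat X$ from $X_b$ and the claims it receives, reading a missing or malformed claim as $\emptyset$.
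- **Round 2.** It forwards $X_b\cap D_a(\hat X)$ to each other role $a$.
- **Verdicts.** For a commitment $e$ with counterparty $a$, it records $v_e(\hat X)$ if $a$ has forwarded all of $\hat X_a\cap D_b(\hat X)$ to it. Otherwise $a$ *forfeits*: $b$ records $\min F_e$ if $a$ is the creditor and $\max F_e$ if $a$ is the debtor.

Listing 2 gives the message schemas for the example in Listing 1. By exhaustive search over subsets, a role can compute the plan for a Cupid specification in time $2^{O(|\mathcal M|)}$ times a polynomial in the size of the specification.

```
Settle {
 roles S, M
 parameters in oID key, out claimS, out claimM, out bundleS, out bundleM
 S ↦ M: declareS[in oID, out claimS]
 M ↦ S: declareM[in oID, out claimM]
 S ↦ M: fwdS[in oID, in claimS, in claimM, out bundleS]
 M ↦ S: fwdM[in oID, in claimS, in claimM, out bundleM] }
```
*Listing 2: Figaro's protocol for a shipper and a merchant.*

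## 5 Properties

Figaro's protocol aligns every forest of commitments, and no role gains by leaving it.

**Theorem 1.** For every specification whose network is a forest, Figaro's protocol is sound and self-enforcing. Moreover, no unilateral deviation improves even one term of the deviator's payoff. For a Cupid specification on a forest, the protocol is aligning.

*Proof.* If all roles comply, each computes the plan at the true profile $X$. Role $b$ ends with $X_b\cup\bigcup_{a\ne b}(X_a\cap D_b(X))=D_b(X)$, and nobody forfeits. Soundness follows from Lemma 3.

Suppose that $a$ alone deviates. Let $e$ be a commitment between $a$ and $b$, and let $H$ be the claim that $b$ attributes to $a$. Then $b$ works with $\hat X=(H,X_{-a})$. If $a$ forfeits, it does no better than $v_e(X)$, which is a value of $F_e$.

Otherwise $a$ has forwarded $C=H\cap D_b(\hat X)$. Since $a$ received no attachments in round 1, we have $C\subseteq X_a$. By Lemma 3 at $\hat X$, the verdict that $b$ records is

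$$v_e(H,X_{-a})=v_e(C,X_{-a}).$$

By monotonicity, this is no better for $a$ than $v_e(X)$. The argument treats each counterparty separately, so it covers equivocation.

Finally, consider a Cupid commitment with its original creditor $c$ and debtor $d$. The first claim of Lemma 3 is unaffected by exchanging parties and negating the stake. Hence either $D_c=D_d$, or $F_e(D_c)<F_e(D_d)$ and the debtor infers violated. In both cases the commitment is aligned, by Section 2.2. ∎

Tosca's escrow example forms the path customer–merchant–escrow, so Theorem 1 applies to it. Groups of commitments that depend on disjoint sets of messages, such as those for different orders, can be settled by parallel runs. Only each group then needs to be a forest.

Because Theorem 1 allows arbitrary real stakes, it also gives a weaker guarantee on all networks. Let $W_a(D)$ be $a$'s *net balance* according to $D$: the stakes owed to $a$ minus the stakes $a$ owes.

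**Corollary 1.** For any specification and any tree on its roles, there is a two-round self-enforcing protocol, with payments made along that tree, whose payoffs sum to zero and satisfy $u_a\ge W_a(D_a)$ for every role $a$.

*Proof.* Root the tree. Replace the commitments by one from each $p(b)$ to $b$, with stake $F_b=\sum_{a\in T_b}W_a$. Since $\sum_a W_a=0$, every role has the same net balance as before on every database. Apply Theorem 1, and add up each role's acceptance inequalities. ∎

The remaining results concern all protocols, with any number of rounds. For a plan, let

$$C_a(X)=X_a\cap\bigcup_{b\ne a}D_b(X)$$

be the part of $a$'s holding that ends up known to another role.

**Lemma 4.** The plan of every sound self-enforcing protocol satisfies

$$u_a(H,X_{-a})\ge u_a(X)\quad\text{whenever } C_a(X)\subseteq H\subseteq\mathcal M_a. \tag{4}$$

In particular, $u_a$ is nondecreasing in $a$'s holding.

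*Proof.* In the profile $(H,X_{-a})$, let $a$ send exactly what it sends in the compliant run on $X$. By induction on rounds, the other roles behave as in that run. Each message that $a$ attaches was either received in an earlier round or lies in $C_a(X)\subseteq H$. So the deviation is feasible, and it earns $u_a(X)$. ∎

The forest condition in Theorem 1 cannot be relaxed.

**Theorem 2.** Fix any network containing a cycle, any choice of debtor on each edge, and any positive penalties. There is a Cupid specification with these data and $|\mathcal M|=1$ that has no self-enforcing aligning protocol.

*Proof.* Let $a_0,\dots,a_{k-1}$ be the cycle, where $k\ge2$ and $e_i$ joins $a_i$ to $a_{i+1 \bmod k}$. There is one message $m$, which only $a_0$ may hold.

For $i<k-1$, give $e_i$ the conditions $\textit{Cre}=\textit{Det}=\textit{Dis}=m$. Its stake is always zero. A party infers created and discharged exactly when it knows $m$. So alignment requires that both parties know $m$ or neither does.

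Give $e_{k-1}$ the conditions $\textit{Cre}=\textit{Det}=\textit{start}$. Let $\textit{Dis}=m$ if $a_0$ is its creditor, and $\textit{Dis}=\textit{start}\ominus m$ otherwise. Either way, $m$ moves the stake against $a_0$ by the penalty $w$ of $e_{k-1}$. For every other commitment, let all three conditions be *start*, so that its stake is zero.

Take any aligning protocol. If $a_0$ holds nothing, nobody learns $m$. If $a_0$ holds $m$, alignment forces $a_1,\dots,a_{k-1}$ to learn it. In both profiles the parties to $e_{k-1}$ have equal databases, so soundness determines the verdict. Holding $m$ therefore lowers $a_0$'s payoff by $w$. By Lemma 4, the protocol is not self-enforcing. ∎

The network may contain additional roles with no commitments. Theorem 2 therefore holds even with a neutral mediator that knows only what it is sent.

For two parties on their own, Figaro's verdict is the only possible one.

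**Theorem 3.** Consider exactly two roles and one commitment with stake $F$, and let $\Phi(Y,K)=F(Y\cup K)$. Every sound self-enforcing protocol reaches the verdict $\Phi^*(Y,K)$ when the creditor holds $Y$ and the debtor holds $K$.

*Proof.* Let $g(Y,K)$ be the protocol's verdict. The payoffs are $g$ and $-g$, so Lemma 4 gives property 1 of Lemma 1.

Let $D$ be the debtor's final database, and put $Y'=Y\cap D$. Then $D=Y'\cup K$, so soundness gives $g(Y,K)\le\Phi(Y',K)$. Inequality (4) gives $g(Y',K)\ge g(Y,K)$, and monotonicity turns this into an equality. This is property 2, and property 3 is symmetric. By Lemma 1, $g=\Phi^*$. ∎

The bold entry in Table 1 is thus unavoidable. More generally, we can say exactly when self-interest is compatible with the verdict of the pooled messages.

**Corollary 2.** In the setting of Theorem 3, some sound self-enforcing protocol always reaches the verdict $F(Y\cup K)$ if and only if $\Phi$ is nondecreasing in $Y$ and nonincreasing in $K$.

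*Proof.* By Theorems 1 and 3, such a protocol exists exactly when $\Phi^*=\Phi$. The function $g=\Phi$ always has properties 2 and 3 of Lemma 1. So it equals $\Phi^*$ exactly when it has property 1. ∎

Uniqueness also turns the cost of computing Figaro's verdict into a lower bound for every alternative.

**Theorem 4.** Given two roles, one Cupid commitment with penalty 1 whose conditions are Boolean formulas, and a profile, it is PSPACE-complete to decide whether the verdict in Theorem 3 is 1.

*Proof.* For Boolean $\Phi$, equation (1) and $L\le U$ give $\Phi^*=\max\{L,0\}$ where $\Phi=0$, and $\Phi^*=\min\{U,1\}$ where $\Phi=1$. So $\Phi^*(Y,K)=1$ exactly when the creditor wins the following game from $(Y,K)$. Where $\Phi=0$, the creditor must discard at least one of its messages. Where $\Phi=1$, the debtor must. A player who must move and cannot loses. The game lasts at most $|Y|+|K|$ moves, so it can be solved in polynomial space.

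For hardness, we reduce from the truth of $\exists y_1\forall x_1\cdots\exists y_n\forall x_n\,\varphi$, which is PSPACE-complete [Stockmeyer and Meyer, 1973]. For each $i$, the creditor initially holds messages $y_i^0,y_i^1$, and the debtor holds $x_i^0,x_i^1$.

Call a holding *dead* if it lacks both messages of some index, and *live* otherwise. The *length* of a live holding is the largest $i$ such that it has exactly one message of each index up to $i$. Those messages assign values to the player's first $i$ variables. Under discarding, dead holdings stay dead, and assigned values persist while a holding is live. Define $\Phi$ as follows.

- If $Y$ is dead, then $\Phi=0$.
- If $Y$ is live and $K$ is dead, then $\Phi=1$.
- If $Y$ and $K$ are live with lengths $i$ and $j$, then $\Phi=1$ exactly when $i>j$, or $i=j=n$ and the assignment satisfies $\varphi$.

This function has a formula of polynomial size. We realize it by $\textit{Cre}=\textit{Det}=\textit{start}$ and $\textit{Dis}=\neg\Phi$.

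Suppose the quantified formula is true. At each turn, the creditor discards one message so as to assign its next variable according to a winning existential strategy. Its holding stays live. So whenever it must move, $K$ is live and $j\ge i$. If $i=n$, then $j=n$ and the strategy has satisfied $\varphi$, contradicting $\Phi=0$. Hence $i<n$, and the values $x_1,\dots,x_i$ needed to choose $y_{i+1}$ are assigned. The creditor can always move, and so wins.

Suppose the formula is false. The debtor likewise follows a winning universal strategy. Whenever it must move, $Y$ is live. The case $i=j=n$ with $\varphi$ satisfied is excluded by the strategy, so $i>j$. Thus $j<n$, and the values $y_1,\dots,y_{j+1}$ needed to choose $x_{j+1}$ are assigned. The debtor can always move, and so wins. ∎

Unless P = PSPACE, then, no method can both synthesize and run self-enforcing aligning protocols for all two-party commitments in polynomial time without a third role.

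Finally, a particular specification may admit self-enforcing alignment despite having cycles. Inequality (4) tells us exactly when.

**Theorem 5.** On any network, a plan is realized by a sound self-enforcing protocol if and only if it satisfies (4), and three rounds then suffice. Consequently, for a Cupid specification with rational penalties, one can decide whether a self-enforcing aligning protocol exists, and construct one if it does.

*Proof.* Necessity is Lemma 4. For sufficiency, run the two rounds of Definition 5 with the given plan. In a third round, each role reports to all others the profile it formed and the roles that failed to forward what it expected. Role $a$ forfeits with its counterparty $b$ if some role other than $a$, possibly $b$ itself, reports a failure by $a$ or attributes to $a$ a different claim than $b$ does. Otherwise $b$ records the planned verdict for its profile. Compliant runs realize the plan.

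Suppose $a$ alone deviates. If it makes inconsistent claims or omits an expected message, it forfeits on every commitment and earns at most $u_a(X)$. Otherwise all other roles use one profile $\hat X=(H,X_{-a})$, and $a$ has forwarded $C_a(\hat X)$ by round 2. Hence $C_a(\hat X)\subseteq X_a$. By (4) at $\hat X$, its payoff $u_a(\hat X)$ is at most $u_a(X)$.

There are finitely many ways to choose databases for all profiles. For each choice that aligns every commitment, acceptance and (4) form a finite system of rational linear inequalities in the verdicts. Solving these systems decides existence and produces a plan. ∎

## 6 Conclusions

Figaro obtains alignment from agents who are free to withhold what they know. In our settlement model, it works for all commitment conditions on every forest, and no technique can do so on any other network. For two unaided parties with one commitment, alignment and self-interest together determine the verdict.

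The closest work is Tosca [King et al., 2017], from which we take the definition of alignment, forwarding as the means of reaching it, and the question of autonomy. Earlier alignment algorithms [Chopra and Singh, 2009; 2015b] and later protocol generation [Singh and Chopra, 2020] do not model incentives to withhold.

Withholdable but unforgeable information is studied in economics as *hard evidence* [Green and Laffont, 1986]; Ben-Porath et al. [2025] survey the area. Milgrom and Roberts [1986] and Lipman and Seppi [1995] show how opposed parties can inform a decision maker. Bull and Watson [2004] relate disclosure incentives to the contracts that a court can enforce. Ben-Porath et al. [2019] obtain robust mechanisms for a principal, and Banerjee et al. [2021] obtain full implementation using transfers. In multiagent systems, Rahwan et al. [2009] characterize when a judge applying grounded semantics gives agents no reason to hide arguments, a question analogous to that of Corollary 2. In all these works, a center sees the evidence and imposes the outcome. Alignment instead requires each party's own final database to support the outcome. To our knowledge, the resulting existence, uniqueness, and forest theorems are new.

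Several ingredients are borrowed. The pattern of unverified claims followed by requested evidence is due to Bull and Watson [2007]. Lemma 4 and Theorem 5 adapt the revelation principle for evidence to a setting without a center; see also Schweighofer-Kodritsch and Strausz [2023]. The maximin in (2) follows von Neumann and Morgenstern's [1944] value of a coalition. Recursion (1), which places a value between two players' options, resembles Conway's [1976] construction of numbers.

The model has limitations that future work should address. Our equilibrium is weak: forwarding is free, indifferent agents are assumed to comply, and other equilibria may be misaligned. We do not treat collusion, asynchronous settlement, or repeated settlement of the same commitment. Truthful claims reveal holdings even though they prove nothing, so Figaro offers no confidentiality. Finally, the procedure in Theorem 5 is exhaustive, and it would be useful to identify cyclic specifications for which synthesis is efficient.

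## References

[Banerjee et al., 2021] S. Banerjee, Y.-C. Chen, and Y. Sun. Direct implementation with evidence. arXiv:2105.12298.

[Ben-Porath et al., 2019] E. Ben-Porath, E. Dekel, and B. L. Lipman. Mechanisms with evidence: Commitment and robustness. *Econometrica*, 87(2).

[Ben-Porath et al., 2025] E. Ben-Porath, E. Dekel, and B. L. Lipman. Evidence in games and mechanisms. Working paper.

[Bull and Watson, 2004] J. Bull and J. Watson. Evidence disclosure and verifiability. *Journal of Economic Theory*, 118(1).

[Bull and Watson, 2007] J. Bull and J. Watson. Hard evidence and mechanism design. *Games and Economic Behavior*, 58(1).

[Chopra and Singh, 2009] A. K. Chopra and M. P. Singh. Multiagent commitment alignment. In *AAMAS*, pages 937–944.

[Chopra and Singh, 2015a] A. K. Chopra and M. P. Singh. Cupid: Commitments in relational algebra. In *AAAI*, pages 2052–2059.

[Chopra and Singh, 2015b] A. K. Chopra and M. P. Singh. Generalized commitment alignment. In *AAMAS*, pages 453–461.

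[Conway, 1976] J. H. Conway. *On Numbers and Games*. Academic Press.

[Green and Laffont, 1986] J. R. Green and J.-J. Laffont. Partially verifiable information and mechanism design. *Review of Economic Studies*, 53(3).

[King et al., 2017] T. C. King, A. Günay, A. K. Chopra, and M. P. Singh. Tosca: Operationalizing commitments over information protocols. In *IJCAI*. arXiv:1708.03209.

[Lipman and Seppi, 1995] B. L. Lipman and D. J. Seppi. Robust inference in communication games with partial provability. *Journal of Economic Theory*, 66(2).

[Milgrom and Roberts, 1986] P. Milgrom and J. Roberts. Relying on the information of interested parties. *RAND Journal of Economics*, 17(1).

[Rahwan et al., 2009] I. Rahwan, K. Larson, and F. Tohmé. A characterisation of strategy-proofness for grounded argumentation semantics. In *IJCAI*.

[Schweighofer-Kodritsch and Strausz, 2023] S. Schweighofer-Kodritsch and R. Strausz. Principled mechanism design with evidence. Berlin School of Economics Discussion Paper 30.

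[Singh, 1999] M. P. Singh. An ontology for commitments in multiagent systems. *Artificial Intelligence and Law*, 7:97–113.

[Singh, 2011] M. P. Singh. Information-driven interaction-oriented programming: BSPL, the blindingly simple protocol language. In *AAMAS*, pages 491–498.

[Singh and Chopra, 2020] M. P. Singh and A. K. Chopra. Clouseau: Generating communication protocols from commitments. In *AAAI*.

[Stockmeyer and Meyer, 1973] L. J. Stockmeyer and A. R. Meyer. Word problems requiring exponential time. In *STOC*, pages 1–9.

[von Neumann and Morgenstern, 1944] J. von Neumann and O. Morgenstern. *Theory of Games and Economic Behavior*. Princeton University Press.
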